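# A SHORT PROOF OF COHEN'S THEOREM ON ADMISSIBLE LINEAR ESTIMATES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Suppose $y$ is normally distributed in $R^p$ with unknown mean $\theta$ and identity covariance matrix, and $\theta$ is to be estimated with loss $|\delta-\theta|^2$. Cohen [4] found all real $p\times p$ matrices $G$ for which $Gy$ is admissible among all estimates. They are the symmetric matrices whose characteristic roots lie in $[0,1]$ and which have the root one at most twice. We give a short proof of this theorem that quotes no result on admissibility or inadmissibility.

The hard case is that of two unit roots. Cohen diagonalizes $G$, removes the other coordinates by an averaging and sufficiency argument, and then cites the admissibility of $y$ for $p=2$ (Stein [11], James and Stein [6]). That result needs a substantial proof of its own. Stein [11] reduces to spherically symmetric estimates and applies the information inequality. Brown [2] uses recurrent diffusions. The simplest earlier proof known to us is that of Brown and Hwang [3], who apply Blyth's method [1] to priors with a logarithmic cutoff; see [10] for a recent account of the method. Such priors are needed because Blyth's criterion fails for normal priors when $p=2$.

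Here normal priors are enough. We average the risk of a competing estimate over the prior whose posterior mean is $sGy$. One application of the Schwarz inequality then gives a differential inequality in $s$ that has no positive solution. This treats all admissible $G$ at once. There is no reduction to two coordinates, no cutoff to construct, and no appeal to Blyth's criterion or the information inequality. In the other direction, a single observation about the point of a ball nearest the origin gives symmetry and both bounds on the roots. It replaces Cohen's trace inequality and his separate treatment of negative roots and roots above one.

Several ingredients are borrowed. Proving admissibility through an impossible differential inequality goes back to Hodges and Lehmann [5]. The closest precedent is Karlin [8], who also averages the risk and uses the Schwarz inequality, with an endpoint of the range of integration as the variable. For confidence sets in two dimensions, Joshi [7] and Leeb and Kabaila [9] overcome the same failure of Blyth's criterion by longer arguments. The matrix $G^*$ below is Cohen's, with its negative roots replaced by zero. The estimate used against three unit roots is of the type introduced by Stein [11], and its risk is computed as in Stein [12]. What we believe to be new is the differential inequality in the parameter of the normal prior, together with the nearest point argument.

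Section 2 contains the whole proof. Section 3 explains why the argument reaches two unit roots and no more, and derives two companion results of [4].

**2. Main result.** A prime denotes transposition, and integrals without limits are Lebesgue integrals over $R^p$. The risk of a measurable estimate $\delta$ is $\rho(\theta,\delta)=E_\theta|\delta(y)-\theta|^2$. An estimate is admissible if no other has risk at most as large for every $\theta$ and smaller for some $\theta$. Randomized competitors may be ignored, since by Jensen's inequality one with finite risk does no better than its conditional mean given $y$. For a linear estimate,

$$
\rho(\theta,Gy)=\operatorname{tr}G'G+|(I-G)\theta|^2. \tag{2.1}
$$

**Theorem 2.1** (Cohen). *Let $y\sim N_p(\theta,I)$, $\theta\in R^p$, and let $G$ be a real $p\times p$ matrix. Under the loss $|\delta-\theta|^2$, the following two conditions together are necessary and sufficient for $Gy$ to be admissible:*

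(a) *$G$ is symmetric and its characteristic roots $g_1,\dots,g_p$ lie in $[0,1]$;*

(b) *at most two of the $g_i$ equal one.*

**Proof.** *First part: sufficiency.* Assume (a) and (b), and suppose that $\delta(y)=Gy+h(y)$ satisfies $\rho(\theta,\delta)\le\rho(\theta,Gy)$ for all $\theta$. We show that $h=0$ almost everywhere, so that the two risks coincide.

For $0<s<1$, give $\theta$ the (possibly singular) normal prior with mean zero and covariance matrix $sG(I-sG)^{-1}$, which is nonnegative definite by (a). Let $E_s$ denote expectation over $\theta$ and $y$ jointly. The covariance matrix of $y$ is $I+sG(I-sG)^{-1}=(I-sG)^{-1}$. Hence $\theta-sGy$ is uncorrelated with $y$, and by joint normality $E_s(\theta\mid y)=sGy$. The marginal density of $y$ is proportional to

$$
w_s(y)=\exp\{-\tfrac12|y|^2+\tfrac12 s\,y'Gy\},
$$

and by (b)

$$
\int w_s=(2\pi)^{p/2}\prod_{i=1}^p(1-sg_i)^{-1/2}\le\frac{C}{1-s}, \tag{2.2}
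$$

where $C=(2\pi)^{p/2}\prod_{g_i<1}(1-g_i)^{-1/2}$.

Averaging the risk inequality over the prior gives $E_s|\delta-\theta|^2\le E_s|Gy-\theta|^2<\infty$. In particular $E_s|h|^2<\infty$, so we may expand the square and condition on $y$:

$$
0\ge E_s|h|^2+2E_s\,h'(Gy-\theta)=E_s|h|^2+2(1-s)E_s\,h'Gy .
$$

Thus $F(s)=\int|h|^2w_s$ is finite on $(0,1)$, and

$$
F(s)\le 2(1-s)\int|h|\,|Gy|\,w_s. \tag{2.3}
$$

We may differentiate $F$ under the integral sign, because $0\le\partial w_s/\partial s\le w_b/(b-a)$ whenever $0<s\le a<b<1$. Since $y'Gy\ge|Gy|^2$ by (a),

$$
\frac{dF}{ds}=\frac12\int|h|^2\,(y'Gy)\,w_s\ \ge\ \frac12\int|h|^2|Gy|^2w_s. \tag{2.4}
$$

Now apply the Schwarz inequality to (2.3), and use (2.2) and (2.4):

$$
F(s)^2\le4(1-s)^2\Big(\int w_s\Big)\Big(\int|h|^2|Gy|^2w_s\Big)\le 8C(1-s)\frac{dF}{ds}. \tag{2.5}
$$

If $h$ is not zero almost everywhere, then $F>0$ on $(0,1)$, and (2.5) says that

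$$
\frac1{F(s)}+\frac1{8C}\log\frac1{1-s}
$$

has nonpositive derivative. But this function tends to $+\infty$ as $s\uparrow1$. The contradiction shows that $Gy$ is admissible.

*Second part: necessity.* Let $G$ be any real matrix for which $Gy$ is admissible. Choose an orthonormal basis $v_1,\dots,v_p$ of characteristic vectors of $(I-G)'(I-G)$. The corresponding roots are $a_i^2$, where $a_i=|v_i-Gv_i|$. Define $G^*$ by

$$
G^*v_i=\max(1-a_i,0)\,v_i,\qquad i=1,\dots,p .
$$

Then $G^*$ satisfies (a), and

$$
|(I-G^*)\theta|^2=\sum_i\min(a_i,1)^2(v_i'\theta)^2\le\sum_i a_i^2(v_i'\theta)^2=|(I-G)\theta|^2 .
$$

The closed ball with center $v_i$ and radius $a_i$ contains $Gv_i$, and its unique point nearest the origin is $G^*v_i$. So if $G\ne G^*$, then

$$
\operatorname{tr}G^{*\prime}G^*=\sum_i|G^*v_i|^2<\sum_i|Gv_i|^2=\operatorname{tr}G'G,
$$

and by (2.1) $G^*y$ has smaller risk than $Gy$ at every $\theta$. Hence $G=G^*$, which proves (a).

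Suppose that (b) fails. Let $P$ be the orthogonal projection on a three dimensional subspace on which $G$ is the identity. Then $GP=P$, and so $PG=P$ by symmetry. Put

$$
r=|Py|^2,\qquad h(y)=-\frac{Py}{1+r}.
$$

Then $h'Gy=h'y$, and

$$
|h|^2=\frac{r}{(1+r)^2},\qquad \operatorname{div}h=-\frac3{1+r}+\frac{2r}{(1+r)^2}=-\frac{3+r}{(1+r)^2}.
$$

Since $h$ and its first derivatives are bounded, integration by parts against the normal density gives $E_\theta\,h'(y-\theta)=E_\theta\operatorname{div}h$. Therefore, for every $\theta$,

$$
\rho(\theta,Gy+h)-\rho(\theta,Gy)=E_\theta\{|h|^2+2\operatorname{div}h\}=-E_\theta\frac{6+r}{(1+r)^2}<0 .
$$

This contradicts admissibility, so (b) holds. ∎

**3. Concluding remarks and generalizations.** None of the following is needed for the proof above.

1. It matters how the Schwarz inequality is applied to (2.3). Take $G=I$ and $p=2$. Separating $|h|$ from $|y|$ gives only $F(s)\le4(1-s)^2\int|y|^2w_s=16\pi$. This bound does not tend to zero, which is the familiar failure of normal priors in Blyth's method. Keeping the two factors together produces $dF/ds$ instead.

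2. Condition (b) enters the first part only through (2.2). If $G$ satisfies (a) and has $k$ unit roots, then $\int w_s$ is of exact order $(1-s)^{-k/2}$. The argument then gives a contradiction when $\int_{1/2}^1(1-s)^{k/2-2}\,ds$ diverges, that is, when $k\le2$.

3. Among estimates of the form $Ky$, the estimate $Gy$ is admissible exactly when (a) holds ([4], Remarks 3 and 4). Necessity was shown above, since $G^*y$ is linear. Conversely, assume (a), let $Gv_i=g_iv_i$ with the $v_i$ orthonormal, and suppose the risk of $Ky$ nowhere exceeds that of $Gy$. Putting $\theta=tv_i$ in (2.1) and letting $t\to\infty$ shows that $Kv_i$ lies in the closed ball with center $v_i$ and radius $1-g_i$. The unique point of this ball nearest the origin is $Gv_i$. Putting $\theta=0$ gives $\sum|Kv_i|^2\le\sum|Gv_i|^2$, so $K=G$. Only (2.1) is used, so this holds for any family of distributions of $y$ with mean $\theta$ ranging over $R^p$ and covariance matrix $I$.

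4. In the normal model of Theorem 2.1, $Gy+c$ is admissible exactly when $G$ satisfies (a) and (b) and the vector $c$ lies in the column space of $I-G$ (compare [4], Remark 5). To see this, write $c=(I-G)m+c_0$, with $c_0$ orthogonal to that space. The risk is $\operatorname{tr}G'G+|(I-G)(\theta-m)|^2+|c_0|^2$, so admissibility forces $c_0=0$. The estimate is then $m+G(y-m)$, and Theorem 2.1 applies after moving the origin to $m$.

## REFERENCES

[1] Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

[2] Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[3] Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof. *Statistical Decision Theory and Related Topics III* **1** 205–230. Academic Press, New York.

[4] Cohen, A. (1966). All admissible linear estimates of the mean vector. *Ann. Math. Statist.* **37** 458–463.

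[5] Hodges, J. L., Jr. and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Prob.* 13–22. Univ. of California Press.

[6] James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Prob.* **1** 361–379. Univ. of California Press.

[7] Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* **40** 1042–1067.

[8] Karlin, S. (1958). Admissibility for estimation with quadratic loss. *Ann. Math. Statist.* **29** 406–436.

[9] Leeb, H. and Kabaila, P. (2018). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: the unknown-variance case. arXiv:1809.07541.

[10] Maruyama, Y. and Strawderman, W. E. (2021). A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian priors. arXiv:2110.01945.

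[11] Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206. Univ. of California Press.

[12] Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
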